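# When Can Datastore Selection Replace Finetuning? Sharp Thresholds for kNN-LM with Gaussian Keys

Claude

*Autonomous unpublished manuscript*

## Abstract

A nearest-neighbor language model (kNN-LM) corrects a frozen model by retrieving stored examples, and a mobile device can keep only $L$ of the $N$ examples it has seen. Earlier work approximates the best subset but leaves open what that subset can achieve. We answer this question for independent standard Gaussian keys in dimension $d\to\infty$, with a fixed vocabulary, a fixed interpolation weight, and base probabilities bounded away from zero. Suppose the missing correction is a softmax head of radius $R_*$ on random multilinear features of degree $\ell$, and that $\log L$ and $\log N$ lie between $d^\beta$ and $d^{1-\beta}$ for some $\beta>0$. We prove that some subset attains the optimal perplexity asymptotically if and only if the limit of
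$$\max_{1\le s\le L}\sqrt{2\log(N/s)}\,\bigl(2\log s/d\bigr)^{\ell/2}$$
is at least $R_*$. The required history therefore has size $\exp(\Theta(d^{\ell/(\ell+1)}))$, whereas a full datastore of size $e^{o(d)}$ approximates the correction no better than a constant. We also prove that selection from $e^{o(d)}$ examples realizes every correction with bounded mean squared gradient, and that $o(d)$ cannot be replaced by any fixed power of $d$ below one.

**Keywords:** kNN-LM; Datastore Subset Selection; Curse of Dimensionality; Sharp Thresholds

## 1 Introduction

Small language models can run on a phone, but finetuning them there is expensive. Ding et al. [1] instead store a user's past interactions with a cloud model and consult them through kNN-LM [2]. Retrieval slows down as the datastore grows, so they keep a subset chosen to maximize log-likelihood. They interpret this selection as a nonparametric form of finetuning.

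Their guarantee compares the chosen subset with the best subset, for an unnormalized submodular surrogate of the retrieval rule. It does not say whether any subset can do the job of finetuning, or how much history and memory that would take.

Dimension is the main obstacle. Among subexponentially many isotropic keys, even the nearest neighbor is almost orthogonal to the query. The full datastore then fails, and so does every subset that imitates it. However, an almost orthogonal key still carries a usable signal if its own features are extreme. Extreme keys are rare, so the selector must trade their strength against their number.

We determine this trade-off for the normalized top-$k$ rule, in the Gaussian model of Section 2. The contributions are as follows.

- We find the exact threshold, including its constant, at which selection matches a softmax head on random multilinear features of any fixed degree (Theorem 1). The lower bound covers all subsets, numbers of neighbors, and temperatures at once.
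- We show that $e^{o(d)}$ examples suffice for every correction with bounded mean squared gradient (Theorem 2). No low-dimensional structure is assumed.
- We show that, when $L\log N=o(N)$, an exact maximizer of the likelihood objective of [1], with a tuned temperature, attains both guarantees without knowing the correction (Proposition 2).

## 2 Background and Problem

Fix a finite vocabulary $\mathcal Y$ and constants $\alpha\in(0,1)$ and $c_0>0$. A context is represented by $X\sim\gamma=N(0,I_d)$. The on-device model is any conditional distribution with $p_0(y|x)\ge c_0$. The cloud model generates the next token from
$$p(y|x)=(1-\alpha)p_0(y|x)+\alpha q^*(y|x).$$
We call $q^*$ the *correction*. The full datastore consists of $N$ independent pairs $(X_j,Y_j)$ from this model.

Consider a nonempty set $S\subseteq[N]$, an integer $k\ge1$, and a temperature $\theta>0$. The retrieval weights $\pi_j(x)$ sum to one. They are proportional to $e^{-|x-X_j|^2/\theta}$ on the $k$ keys of $S$ nearest to $x$, and vanish elsewhere. All keys are used if $k\ge|S|$. The prediction is
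$$p_S=(1-\alpha)p_0+\alpha q_S,\qquad q_S(y|x)=\sum_{j\in S:\,Y_j=y}\pi_j(x).$$

For a fresh query $X$, define the excess log-perplexity and the retrieval error by
$$\mathcal E=\mathbb E_X\,\mathrm{KL}\bigl(p(\cdot|X)\,\|\,p_S(\cdot|X)\bigr),\qquad \Delta=\mathbb E_X\|q_S(\cdot|X)-q^*(\cdot|X)\|_1 .$$
Pinsker's inequality and the lower bound on $p_0$ give
$$\alpha^2\Delta^2/2\le\mathcal E\le C\Delta. \tag{1}$$
We study
$$\mathrm{OPT}=\inf\{\mathcal E:\ 1\le|S|\le L,\ k\ge1,\ \theta>0\}.$$
All limits are as $d\to\infty$, and constants $c,C$ do not depend on $d$. We write $J$ for an index drawn from $\pi(X)$.

## 3 Fundamental Limits of Datastore Subset Selection

### 3.1 A Sharp Threshold for Every Degree

Fix integers $\ell,m\ge1$. Let $d=\ell n$ and split $x=(x^1,\dots,x^\ell)$ into blocks in $\mathbb R^n$. Let $T:(\mathbb R^n)^\ell\to\mathbb R^m$ be multilinear, with independent $N(0,1)$ coefficients that are independent of the keys. Define
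$$H(x)=n^{-\ell/2}T(x^1,\dots,x^\ell),\qquad q^*(y|x)=Q(y|H(x)),\qquad Q(y|h)\propto e^{\langle w_y,h\rangle+b_y}, \tag{2}$$
where $w_y,b_y$ are fixed. For $\ell=1$ this is an ordinary output layer in a random orientation.

The *head radius* $R_*$ is the radius of the smallest ball containing all the $w_y$, and we assume $R_*>0$. The best constant prediction has limiting error
$$\Delta_0=\min_{\bar q}\ \mathbb E_{h\sim N(0,I_m)}\|\bar q-Q(\cdot|h)\|_1>0.$$
Define the *selection radius*
$$R_d=\max_{1\le s\le L}\sqrt{2\log(N/s)}\left(\frac{2\log s}{d}\right)^{\ell/2}. \tag{3}$$
The maximum, over real $s$, is attained at $s=\min\{L,N^{\ell/(\ell+1)}\}$.

**Theorem 1.** *Assume (2). Suppose that $d^\beta\le\log L\le\log N\le d^{1-\beta}$ for a fixed $\beta>0$, and that $R_d\to R\in[0,\infty]$.*

*(i) If $R\ge R_*$, then $\mathrm{OPT}\to0$ in probability.*

*(ii) If $R<R_*$, then $\Pr(\mathrm{OPT}\ge\varepsilon)\to1$ for some $\varepsilon>0$.*

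*(iii) If $R=0$, then $\inf_{|S|\le L,\,k,\,\theta}\Delta\ge\Delta_0-o_P(1)$.*

The proof is in Appendices A.1–A.3. Parts (ii) and (iii) hold even if the selector may rewrite the stored tokens.

When $L\ge N^{\ell/(\ell+1)}$, solving $R_d=R_*$ gives the critical history length
$$\log N=\frac{\ell+1}{2}\,R_*^{2/(\ell+1)}\left(\frac d\ell\right)^{\ell/(\ell+1)}.$$
An ordinary output layer thus requires $\log N\sim R_*\sqrt d$, and keeping $\sqrt N$ examples is enough.

### 3.2 Arbitrary Smooth Corrections

**Theorem 2.** *Let $q^*=q^*_d$ be any corrections with $\mathbb E\|\nabla q^*(\cdot|X)\|^2\le E_0$, where $E_0$ is fixed. If $N\ge L\ge e^{cd}$ for a fixed $c>0$, however small, then $\mathrm{OPT}\to0$ in probability.*

The proof is in Appendix A.4. Since the sequences are arbitrary, the convergence is uniform over the class. A diagonal argument then gives $c_d\to0$ such that $N\ge L\ge e^{c_dd}$ suffices for the whole class.

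No bound $\exp(d^{1-\beta})$ can replace this when $E_0>0$. Indeed, choose $\ell$ with $1/(\ell+1)<\beta$. For small enough $R_*$, the correction (2) satisfies the gradient bound with probability tending to one, and Theorem 1(iii) applies.

### 3.3 Retrieval Without Informed Selection

The next observation covers the full datastore and random subsets.

**Proposition 1.** *Assume (2) and $\log N=o(d)$. Suppose that $p_0$ does not depend on $T$, and that $(S,k,\theta)$ depends only on the keys and independent randomness. Then $\mathbb E\Delta\ge\Delta_0-o(1)$.*

*Proof.* Condition on the keys, $X$, and $J$, which are independent of $T$. The vector $(H(X),H(X_J))$ is Gaussian. By a union bound over the keys, its covariance tends to $I_{2m}$ in probability. Hence the law of $(H(X),Y_J)$ is within $o(1)$ in total variation of a product law with first factor $N(0,I_m)$. Jensen's inequality, conditional on $H(X)$, gives the claim. □

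## 4 Design of Datastore Subset Selection

### 4.1 Selection over the Key-Value Stream

Formula (3) has a simple interpretation. Among $s$ keys, the nearest has correlation about $\rho=\sqrt{2\log s/d}$ with the query. Their degree-$\ell$ features then have correlation about $\rho^\ell$. Keeping $s$ of $N$ examples allows features of length about $\sqrt{2\log(N/s)}$. The product is the strength of the induced logit.

Both upper bounds use the following rule, with acceptance functions built from the correction.

> **Algorithm 1: Tilted Datastore Selection**
>
> **Require:** a size $s\le L$ and functions $f_y\ge0$ on $\mathbb R^d$.
> 1. Set $S\leftarrow\emptyset$.
> 2. For $j=1,\dots,N$, independently add $j$ to $S$ with probability
> $$\min\left\{1,\frac{s\,f_{Y_j}(X_j)}{dN\,p(Y_j|X_j)}\right\}.$$
> 3. Return $S$, to be used with $k=L$.

**Algorithm Analysis.** Put
$$K(x,x')=e^{(2\langle x,x'\rangle-|x'|^2)/\theta},\qquad M_y(x)=\int K(x,x')f_y(x')\,d\gamma(x').$$
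Given $X$ and the correction, let $X'_y$ have density $K(X,\cdot)f_y/M_y(X)$ with respect to $\gamma$.

**Lemma 1.** *Suppose that, for every $y$, $\mathbb E\int f_y\,d\gamma=O(1)$ and, with probability tending to one,*
$$K(X,X'_y)/M_y(X)\le s/d^2,\qquad f_y(X'_y)\le N/s. \tag{4}$$
*Then $1\le|S|\le s$ with probability tending to one, and $q_S(y|X)=M_y(X)/\sum_{y'}M_{y'}(X)+o_P(1)$.*

*Proof.* We have $\mathbb E|S|=O(s/d)$. It remains to show that
$$\frac{d}{sM_y(X)}\sum_{j\in S:\,Y_j=y}K(X,X_j)\to1$$
in probability. Given $X$ and the correction, this sum has mean at most one. Restrict it to keys satisfying (4), for which the cap in Algorithm 1 is inactive when $d$ is large.

The restricted sum has conditional mean $1-o_P(1)$. Its summands are independent and lie in $[0,1/d]$, so its conditional variance is at most $1/d$. The remainder is nonnegative and has conditional mean $o_P(1)$. □

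### 4.2 Selection by Likelihood

Knowledge of the correction is unnecessary if the original objective of [1] can be maximized exactly.

**Proposition 2.** *Let $L\log N=o(N)$ and $k=L$. Choose $1\le|S|\le L$ and $\theta\in\{1,\dots,d\}$ to maximize $\sum_{j\le N}\log p_S(Y_j|X_j)$. Under the hypotheses of Theorem 1(i) or Theorem 2, $\mathcal E\to0$ in probability.*

*Proof.* The loss is bounded. For a fixed index set $S$ and fixed $\theta$, the examples outside $S$ are independent of $p_S$, given the correction. Those inside $S$ change the average loss by $O(L/N)$. Hoeffding's inequality and a union bound over at most $d(N+1)^L$ choices show that empirical and population losses differ by $o_P(1)$ uniformly. The constructions in Appendices A.1 and A.4 use integer temperatures at most $d$, so they are among these choices. □

### 4.3 Why No Subset Does Better

An adaptively chosen subset can have correlations and unequal norms that favor particular keys. We therefore prove the converse for deterministic subsets of a typical history.

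We move the query so that its features change by a fixed vector. Each key's score then changes at some velocity. A Gaussian change of measure bounds the rate at which that key can lose retrieval weight, and comparison with the tails of $Q$ forces $R_*\le R$.

The main difficulty for $\ell\ge2$ is to show that a retrieved key's velocity is determined by its own features and its overlaps with the query. Lemma 4 rules out any gain from coordination between keys.

## 5 Related Work

### 5.1 Datastore Compression and Data Selection

He et al. [3] prune and merge kNN-LM entries, and Ding et al. [1] formulate the selection problem studied here. Gong et al. [4] bound the risk of thinned kernel regression, and Turner et al. [5] obtain minimax rates for coreset density estimation. These Hölder-class rates concern fixed dimension. Gottlieb et al. [6] compress nearest-neighbor classifiers with bounds exponential in the doubling dimension. Hanneke et al. [7] study the best training subset for empirical risk minimizers.

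In contrast, our subsets succeed in a regime where the full datastore fails.

### 5.2 Retrieval in High Dimension

The closest analysis is that of Zavatone-Veth and Pehlevan [8], who treat full-sample kernel smoothing as a random energy model. For a single-index target and $N=e^{cd}$ spherical examples, they find that smoothing multiplies the argument of the target by a factor at most $\sqrt{1-e^{-2c}}$. Biroli and Mézard [9] study density estimation on the same exponential scale. The scale $e^{\sqrt d}$ also appears in Gaussian approximation of convex sets by freely chosen halfspaces [10].

To our knowledge, the threshold (3) and the subexponential guarantee for general smooth corrections are new.

### 5.3 Gaussian and Combinatorial Tools

Lemma 1 is a truncated importance-sampling argument in the spirit of [11]. Lemma 2 uses Erdős's argument for complete partite hypergraphs [12]. Smoothing with summable derivative bounds, used in Lemma 4, is familiar from Gaussian approximation of maxima [13]. Lemma 6 is a version of the polynomial decompositions of De and Servedio [14] and Herry, Malicet and Poly [15]. We include a short proof and combine it with the central limit theorems of [16, 17].

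## 6 Conclusion

For Gaussian keys, selection can reproduce any smooth correction from a subexponential history. For softmax heads on random multilinear features, we have determined exactly when this becomes possible. The required histories are superpolynomial even for an output layer, which suggests that the gains of practical datastores rely on clustering or repetition in real contexts. The limiting loss for $0<R<R_*$ and the threshold for anisotropic keys remain open.

## A Analysis and Proofs

### A.1 Proof of Theorem 1(i)

Translate the $w_y$ so that $|w_y|\le R_*$. Lemma 1 uses the true token distribution only through its lower bound. We may therefore aim at the head with vectors $(1-\varepsilon)w_y$ and let $\varepsilon\downarrow0$. So assume $R>R_*$.

Let $s$ attain (3), and fix $\varepsilon\in(0,1)$ with $(1-\varepsilon)^{(\ell+1)/2}R>R_*$. Set
$$B^2=2(1-\varepsilon)\log(N/s),\quad \theta=\lfloor2(B/R_*)^{1/\ell}\rfloor,\quad \rho=2/\theta,\quad \mu_y=w_y/\rho^\ell.$$
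For large $d$,
$$|\mu_y|\le B,\qquad \rho^{-2\ell}\asymp B^2\asymp\log N,\qquad \rho^2d/2\le(1-\varepsilon)\log s.$$
Also $\rho\to0$ and $\rho^2d\to\infty$. We construct $f_y$ with $\mathbb E\int f_y\,d\gamma=1$ such that
$$M_y(X)=M(X)\exp\bigl(\langle w_y,H(X)\rangle-|w_y|^2/2+o_P(1)\bigr), \tag{5}$$
where $M$ does not depend on $y$, and
$$\log\frac{K(X,X'_y)}{M_y(X)}\le(1+o_P(1))\frac{\rho^2d}2,\qquad \log f_y(X'_y)\le(1+o_P(1))\frac{B^2}2. \tag{6}$$
After multiplying $f_y$ by $e^{b_y+|w_y|^2/2}$, Lemma 1 and (1) finish the proof.

**A spherical estimate.** Let $\Phi(\lambda)=\mathbb Ee^{\lambda t}$, where $t$ is a coordinate of a uniform point on $S^{n-1}$. Under the exponential tilt, $t$ has density proportional to $e^{\lambda t}(1-t^2)^{(n-3)/2}$. Strong log-concavity gives $\operatorname{Var}t\le1/(n-3)$, and integration by parts gives $(n-1)\mathbb Et=\lambda(1-\mathbb Et^2)$. Thus, for $\lambda=o(n)$,
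$$(\log\Phi)'(\lambda)=(1+o(1))\lambda/n. \tag{7}$$
If also $\lambda\gg\sqrt n$, then under the tilt
$$t=(1+o_P(1))\lambda/n,\qquad \lambda t-\log\Phi(\lambda)=(1+o_P(1))\lambda^2/(2n). \tag{8}$$

**Degree one.** Write $H(x)=Ax$, where $AA^\top\to I_m$ in probability. Use orthonormal coordinates $x=(u,x_\perp)$ with $u=(AA^\top)^{-1/2}Ax$. Let $f_y=\mathbf 1_{\Omega_y}/\gamma(\Omega_y)$, where
$$\Omega_y=\{x':\ |u'-\mu_y|\le1,\ \bigl||x'|^2-d\bigr|\le1\}.$$
The Gaussian and chi-square densities give
$$-\log\gamma(\Omega_y)\le B^2/2+O(B+B^4/d+\log d),$$
which is the second part of (6). Uniformly on $\Omega_y$,
$$\log K(X,x')=-\rho d/2+\langle w_y,H(X)\rangle+\rho\langle X_\perp,x'_\perp\rangle+o_P(1).$$
Averaging over the direction of $x'_\perp$ produces $\Phi(\rho|X_\perp||x'_\perp|)$, in dimension $d-m$. Since $|x'_\perp|^2=d-|\mu_y|^2+O(B)$, estimate (7) shows that this equals
$$\Phi(\rho|X_\perp|\sqrt d)\,e^{-|w_y|^2/2+o_P(1)}.$$
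This proves (5), and (8) gives the first part of (6).

**Higher degree.** Write $e^a=x'^a/|x'^a|$ and $h(e)=T(e^1,\dots,e^\ell)$. Let $\Omega$ be the set where $\bigl||x'^a|^2-n\bigr|\le1$ for every $a$, so that $\gamma(\Omega)\asymp d^{-\ell/2}$. Define
$$F_y(e)=e^{\langle\mu_y,h(e)\rangle-|\mu_y|^2/2},\qquad f_y=\mathbf 1_\Omega F_y/\gamma(\Omega).$$
Then $\mathbb E_TF_y(e)=1$.

Condition on a query with $|X^a|^2=(1+o(1))n$ for all $a$. Let $\nu$ be the uniform law of $e$ tilted by $\exp(\rho\sqrt n\sum_a\langle X^a,e^a\rangle)$. On $\Omega$, the kernel equals this exponential times $e^{-\rho d/2+o(1)}$. Hence $M_y(X)=(1+o(1))M(X)\int F_y\,d\nu$ for a common factor $M$.

With $\hat X^a=X^a/|X^a|$, write $e^a=t_a\hat X^a+\sqrt{1-t_a^2}\,\xi^a$. Under $\nu$, the $\xi^a$ are uniform unit vectors orthogonal to $\hat X^a$, independent of each other and of the $t_a$. By (8), there is a set $\mathcal T$ with $\nu(\mathcal T)\to1$ on which every $t_a=(1+o(1))\rho$ uniformly.

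Put $t(e)=\prod_at_a$ and $h_0=h(\hat X)=H(X)+o_P(1)$. As a Gaussian process in $T$, we have $h(e)=t(e)h_0+h^\perp(e)$ with $h^\perp$ independent of $h_0$. Therefore
$$F_y(e)=e^{t(e)\langle\mu_y,h_0\rangle-t(e)^2|\mu_y|^2/2}F^\perp(e),\qquad \mathbb E_TF^\perp(e)=1.$$
For $e,e'\in\mathcal T$, let $\omega=\max_a|\langle\xi^a,\xi'^a\rangle|$. Then
$$\log\mathbb E_TF^\perp(e)F^\perp(e')=|\mu_y|^2\Bigl(\prod_a\langle e^a,e'^a\rangle-t(e)t(e')\Bigr)\le C(\rho^{-2}\omega+B^2\omega^2).$$
Under $\nu\otimes\nu$, the variable $\sqrt d\,\omega$ is uniformly subgaussian. Moreover $B^2=o(d)$, and $\rho^{-2}=o(\sqrt d)$ because $\ell\ge2$. So the first two moments of $\int_{\mathcal T}F^\perp d\nu$ tend to one. The integral of $F_y$ outside $\mathcal T$ has mean $o(1)$. This proves (5).

Finally, consider the probability measure $F_y(e)\,d\nu(e)\,d\Pr(T)$. Under it, $e\sim\nu$ and $h(e)\sim N(\mu_y,I_m)$. Thus (8) holds in each block, and $\log F_y\le B^2/2+O_P(B)$. The law of $T$ and the directions of $X'_y$ has density $(1+o(1))/\int F_y\,d\nu$ relative to this measure. By (5), that density is bounded outside an event of arbitrarily small probability. Both estimates therefore transfer, proving (6). □

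### A.2 Proof of Theorem 1(ii) and (iii)

Set
$$\tau=\sqrt d\,(\log N)^{-1/(2\ell)},\qquad r=d^{-\beta/(4\ell)},\qquad \eta=r^{1/(10\ell)}.$$
Each of $1/\tau$, $\tau/\sqrt d$ and $\sqrt{\log N/d}$ is at most $r^2$. Taking $s=\sqrt L$ in (3) gives
$$\log L\le R_d^{2/\ell}\tau^2=O(\tau^2). \tag{9}$$
Write
$$\bar X_j=X_j/\sqrt n,\qquad e_j^a=X_j^a/|X_j^a|,\qquad h_j=T(e_j^1,\dots,e_j^\ell).$$
Let $A(x)=n^{-\ell/2}T(\cdot,x^2,\dots,x^\ell)$, so that $H(x)=A(x)x^1$.

Call an index set *heavy* if it contains $j_1,\dots,j_\ell$, not all equal, with
$$|T(e^1_{j_1},\dots,e^\ell_{j_\ell})|>\eta\sqrt{\log N}. \tag{10}$$

**Lemma 2 (Typical histories).** *With probability tending to one, the following hold.*

*(a) $\bigl||\bar X_j^a|-1\bigr|\le r$ and $|\langle e_i^a,e_j^a\rangle|\le r$ for all $a$ and $i\ne j$.*

*(b) Filling all but $b$ slots of $T$ with unit key blocks leaves Frobenius norm at most $Cn^{b/2}$ if $b\ge1$, and at most $C\sqrt{\log N}$ if $b=0$.*

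*(c) $\sum_je^{(1-\eta)|h_j|^2/2}\le Nd^m$ and $\mathbb E_X\|AA^\top-I_m\|\le d^{-1/4}$.*

*(d) For each fixed $i$, every $\Gamma\subseteq[N]$ with $\log|\Gamma|\ge\eta^2\tau^2$ has at most $C|\Gamma|^ie^{-cr^{2/5}\tau^2}$ heavy subsets of size $i$.*

*Proof.* Parts (a) and (b) follow from Gaussian, spherical and chi-square tail bounds and a union bound. Part (c) follows from Markov's inequality, since the two means are $N\eta^{-m/2}$ and $O(d^{-1/2})$.

For (d), we may assume $\ell\ge2$. Fix an equality pattern for $(j_1,\dots,j_\ell)$ with $b\ge2$ distinct indices. Call a $b$-tuple of distinct indices an edge if it satisfies (10) with this pattern. Let $\Lambda=\lceil\eta^{-3}\rceil$. A *box* consists of $b$ disjoint sets of size $\Lambda$ whose $\Lambda^b$ transversals are all edges.

Given keys satisfying (a), the values of $T$ on these transversals are jointly Gaussian with correlations at most $r$ in absolute value. Since $\Lambda^br\to0$, their covariance is at most $2I$. The chi-square bound shows that a given candidate is a box with probability at most
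$$2^{m\Lambda^b/2}\exp(-\Lambda^b\eta^2\log N/8).$$
There are at most $N^{b\Lambda}$ candidates, and both $\eta^2\log N$ and $\Lambda^{b-1}\eta^2$ tend to infinity. So with probability tending to one no box exists.

Suppose the edges have density $\delta$ in $\Gamma^b$. Draw $b$ lists of $\Lambda$ independent uniform indices from $\Gamma$. Jensen's inequality, applied once in each coordinate, shows that all transversals are edges with probability at least $\delta^{\Lambda^b}$. In the absence of boxes this requires a repeated index, so $\delta^{\Lambda^b}\le(b\Lambda)^2/|\Gamma|$. Hence
$$\delta\le e^{-c\eta^{3\ell+2}\tau^2}\le e^{-cr^{2/5}\tau^2}.$$
Sum over the patterns and the remaining $i-b$ indices. □

From now on, fix any deterministic sequence of histories and tensors satisfying Lemma 2, and any choices of $(S,k,\theta)$ with $|S|\le L$. Only $X$ and $J$ are random. It suffices to prove $\liminf\Delta>0$ when $R<R_*$, and $\liminf\Delta\ge\Delta_0$ when $R=0$.

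Define the scores
$$\zeta_j(x)=\langle x,\bar X_j\rangle+c_j,\qquad c_j=-|X_j|^2/(2\sqrt n).$$
If $j$ is retrieved, then $1/\pi_j$ is one plus the sum of the $k-1$ largest numbers $e^{2\sqrt n(\zeta_i-\zeta_j)/\theta}$ with $i\ne j$. This gives:

**(M)** The weight $\pi_j$ does not decrease if other keys are deleted, or if every difference $\zeta_j-\zeta_i$ increases.

Define the overlaps $z_j=(z_j^a)_{a\le\ell}$, the velocity $v_j$, and its principal part $\hat v_j$ by
$$z_j^a=\langle x^a,e_j^a\rangle,\qquad v_j=\tau A(x)e_j^1,\qquad \hat v_j=\tau n^{-\ell/2}z_j^2\cdots z_j^\ell\,h_j.$$

**Lemma 3 (Selection budget).** *With probability tending to one, every $j\in S$ satisfies*
$$|z_j|\le\sqrt{2\log L}+o(\tau),\qquad |\hat v_j|\le C,\qquad |z_j^1|\,|\hat v_j|/\tau\le R+o(1).$$

*Proof.* Number the keys of $S$ in decreasing order of $|h_j|$. Lemma 2(c) gives
$$(1-\eta)|h_j|^2\le2\log(N/j)+O(\log d).$$
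The sum $\sum_{j\le|S|}j^{-1}e^{(1-\eta)|z_j|^2/2}$ has mean at most $(1+\log L)\eta^{-\ell/2}$. By Markov's inequality, with probability tending to one,
$$(1-\eta)|z_j|^2\le2\log j+O(\log d)\quad\text{for all }j.$$
Now $\hat v_j=\ell^{\ell/2}\prod_{a\ge2}(z_j^a/\tau)\cdot h_j/\sqrt{\log N}$, which is bounded by (9). The arithmetic–geometric mean inequality gives
$$\frac{|z_j^1||\hat v_j|}{\tau}\le\Bigl(\frac{|z_j|}\tau\Bigr)^\ell\frac{|h_j|}{\sqrt{\log N}}\le R_d+o(1).\qquad\square$$

**Lemma 4 (No gain from coordination).** *$v_J-\hat v_J\to0$ in probability.*

For $\ell=1$ the two vectors are equal. Higher degrees are treated in Appendix A.3.

Pass to a subsequence along which $\Delta$ tends to its lower limit and
$$\bigl(H(X),\,Y_J,\,z_J^1/\tau,\,v_J\bigr)\Rightarrow(H_\infty,Y,Z,V).$$
By Lemmas 2–4, $H_\infty\sim N(0,I_m)$, the pair $(Z,V)$ is bounded, and $|Z||V|\le R$. If $R=0$, then (9) also gives $Z=0$.

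Put $\bar q(y|h)=\Pr(Y=y\mid H_\infty=h)$ and $v_*=\operatorname{ess\,sup}|V|$. Testing against bounded continuous functions of $H(X)$ shows that
$$\lim\Delta\ge\mathbb E\|\bar q(\cdot|H_\infty)-Q(\cdot|H_\infty)\|_1. \tag{11}$$

**Lemma 5 (Limited decay).** *For every $t\in\mathbb R^m$ and $y\in\mathcal Y$, almost surely,*
$$\bar q(y|H_\infty+t)\ge\mathbb E\bigl[\mathbf 1_{Y=y}\,e^{-Z(v_*|t|-\langle V,t\rangle)}\mid H_\infty\bigr].$$

*Proof.* Fix $\varepsilon>0$ and a bounded Lipschitz function $g\ge0$. Let $S'=\{j\in S:|v_j|<v_*+\varepsilon\}$, with retrieval weights $\pi'$. Neither $S'$ nor the $v_j$ depend on the first block of the query, and $\Pr(J\notin S')\to0$.

Let $x^t$ be obtained by adding $A(x)^\top t$ to $x^1$. This increases $\zeta_i$ by $|\bar X_i^1|\langle v_i,t\rangle/\tau$. For $j\in S'$, set
$$\delta_j=\bigl((v_*+\varepsilon)|t|-\langle v_j,t\rangle+\varepsilon\bigr)/\tau.$$
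Consider $i\in S'\setminus\{j\}$. By Lemma 2(a), moving to $x^t$ changes $\zeta_j-\zeta_i$ by at least $-\delta_j+(\varepsilon-O(r))/\tau$. Subtracting $\delta_je_j^1$ from the first block changes it by at most $-\delta_j+O(r/\tau)$. For large $d$, property (M) therefore gives
$$\pi'_j(x^t)\ge\pi'_j(x-\delta_je_j^1).$$
Condition on the other blocks, apply the Gaussian shift formula, and use $\pi'_j\ge\pi_j$. We obtain
$$\mathbb E\Bigl[g(H(X))\!\!\sum_{j\in S':\,Y_j=y}\!\!\pi'_j(X^t)\Bigr]\ge\mathbb E\Bigl[\mathbf 1_{J\in S',\,Y_J=y}\;g\Bigl(H(X)+\frac{\delta_Jv_J}\tau\Bigr)e^{-\delta_Jz_J^1-\delta_J^2/2}\Bigr]. \tag{12}$$

By (M), the sum on the left is at most $q_S(y|X^t)+\sum_{j\notin S'}\pi_j(X^t)$. The law of $X^t$ has density $e^{\langle t,H\rangle-|A^\top t|^2/2}$ with respect to $\gamma$. These densities have mean one and converge in law to a variable of mean one, so they are uniformly integrable. The weight outside $S'$ is therefore $o(1)$ in expectation at $X^t$ as well.

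Since $H(x^t)=H(x)+AA^\top t$, the upper limit of the left side of (12) is at most
$$\mathbb E\bigl[g(H_\infty-t)\mathbf 1_{Y=y}\,e^{\langle t,H_\infty\rangle-|t|^2/2}\bigr]=\mathbb E\bigl[g(H_\infty)\bar q(y|H_\infty+t)\bigr].$$
Apply Fatou's lemma for convergence in law to the right side, and let $\varepsilon\downarrow0$. Since $g$ was arbitrary, the lemma follows. □

**Proof of (iii).** Here $Z=0$. Lemma 5 gives $\bar q(y|h+t)\ge\bar q(y|h)$ for every $t$ and almost every $h$. Thus $\bar q$ is constant almost everywhere, and (11) gives $\lim\Delta\ge\Delta_0$.

**Proof of (ii).** Suppose that $\Delta\to0$. Then $\bar q=Q$ by (11). For any $y,y'$, the softmax formula and Lemma 5 give
$$\mathbb E\bigl[\mathbf 1_{Y=y}\,e^{-Z(v_*|t|-\langle V,t\rangle)}\bigr]\le\mathbb E\,Q(y|H_\infty+t)\le Ce^{\langle w_y-w_{y'},t\rangle}.$$
Choose $(y,z,v)$ in the compact support of $(Y,Z,V)$ with $|v|=v_*$. Every neighborhood of this point has positive probability. Take $t=\lambda u$ for a unit vector $u$, and compare exponential rates as $\lambda\to\infty$. This yields
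$$\langle w_{y'}-w_y+zv,\,u\rangle\le zv_*\le R.$$
The inequality holds for all $u$ and $y'$. Hence every $w_{y'}$ lies within distance $R$ of $w_y-zv$, contradicting $R<R_*$. □

### A.3 Proof of Lemma 4

Let $\ell\ge2$ and $D_j=v_j-\hat v_j$. Call $j$ *bad* if $|D_j(X)|>\sqrt\eta$. Call a quantity *negligible* if it decays faster than every power of $d$.

Partition $S$ into at most $d+1$ groups according to $\lfloor c_j\rfloor$. We show that, with probability tending to one, every group $\Gamma$ satisfies
$$\#\{j\in\Gamma:\ j\text{ bad},\ \zeta_j\ge u\}\le d^{-1}\,\#\{j\in\Gamma:\ \zeta_j\ge u\}\quad\text{for all }u. \tag{13}$$
This suffices. Scores are almost surely distinct and weights are nondecreasing in the score, so $\pi(X)$ is a mixture of uniform distributions on sets $\{j\in S:\zeta_j\ge u\}$. By (13), the bad keys have total weight at most $1/d$.

Fix $\Gamma$, and call it *large* if $\log|\Gamma|\ge\eta^2\tau^2$. Let $\kappa=C_1\tau$ for a large group and $\kappa=C_1\eta\tau$ otherwise. By (9), a sufficiently large constant $C_1$ ensures that
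$$\max_{j\in\Gamma}|\langle X,\bar X_j\rangle|\le\kappa/4 \tag{14}$$
except with negligible probability. For a threshold $u$, define
$$\varphi_j=\frac1{1+e^{-\kappa(\zeta_j-u)}},\qquad W_u=1+\sum_{j\in\Gamma}\varphi_j,\qquad \sigma_j=\frac{\varphi_j}{W_u}.$$
Write $\varphi_I,\sigma_I$ for products over $I\subseteq\Gamma$, and note that $\sum_{|I|=i}\sigma_I\le1$. All estimates below are uniform in $u$ and $\Gamma$.

**Step 1: Heavy sets have negligible weight.** Let $\Gamma$ be large and let $i=|I|$ be fixed. By Lemma 2(a), the covariance of $(\zeta_j)_{j\in I}$ is $\ell$ times the identity, up to $O(r)$. We can therefore write
$$\zeta_j=c_\Gamma+\sqrt\ell\,g_j+O(1+r|g|),$$
with $g$ standard Gaussian in $\mathbb R^i$. Consequently
$$\varphi_I=e^{O(\tau+r\tau|g|)}\prod_{j\in I}\psi(g_j),$$
where the positive function $\psi$ does not depend on $I$, and $\log\psi$ is $O(\tau)$-Lipschitz.

For any positive function on $\mathbb R^i$ with $O(\tau)$-Lipschitz logarithm, the region $|g|>C\tau$ carries at most half of the Gaussian integral. This follows by comparison with the value at zero. Since $\tau\le r\tau^2$, we get
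$$\mathbb E\varphi_I=(\mathbb E\psi)^i\,e^{O(r\tau^2)}. \tag{15}$$

The cases $i=1,2$, together with $W_u\ge1$, give $\mathbb EW_u^2\le e^{Cr\tau^2}(\mathbb EW_u)^2$. By the Paley–Zygmund inequality,
$$\Pr(W_u\ge\mathbb EW_u/2)\ge e^{-Cr\tau^2}.$$
The function $\log W_u$ is $O(\tau)$-Lipschitz in $X$. Gaussian concentration thus gives $\mathbb E\log W_u\ge\log\mathbb EW_u-C\sqrt r\tau^2$. Applying concentration again,
$$W_u\ge|\Gamma|\,\mathbb E\psi\;e^{-C\sqrt r\tau^2}$$
except with probability $e^{-cr\tau^2}$. With (15) and Lemma 2(d), this yields
$$\sum_{I\text{ heavy},\,|I|=i}\mathbb E\sigma_I\le e^{-cr\tau^2}+Ce^{C\sqrt r\tau^2-cr^{2/5}\tau^2}, \tag{16}$$
which is negligible.

**Step 2: Reduction to finitely many keys.** Fix an integer $p\ge1$. The function $P_j=|D_j|^{2p}$ is a polynomial in $x$ of degree at most $i_0=2p(\ell-1)$. Its Hermite expansion gives
$$\mathbb E[\sigma_jP_j]=\sum_{i\le i_0}\frac1{i!}\bigl\langle\mathbb E\nabla^i\sigma_j,\ \mathbb E\nabla^iP_j\bigr\rangle. \tag{17}$$
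The $i$-th derivative of $\varphi_j$ in $\zeta_j$ is $O(\kappa^i\varphi_j)$. The quotient rule therefore gives
$$|\partial_{\zeta_{j_1}}\cdots\partial_{\zeta_{j_i}}\sigma_j|\le C\kappa^i\sigma_I,\qquad I=\{j,j_1,\dots,j_i\}.$$
By the chain rule, the expectation of this derivative is multiplied in (17) by $\mathbb E\,\partial_{\bar X_{j_1}}\cdots\partial_{\bar X_{j_i}}P_j$. After multiplication by $\kappa^i$, the latter is a derivative at zero of the polynomial
$$\lambda\mapsto\mathbb EP_j(X+x_\lambda),\qquad x_\lambda=\kappa\sum_{j'\in I}\lambda_{j'}\bar X_{j'}.$$
This polynomial has bounded degree and boundedly many variables. Its derivatives at zero are at most a constant times its supremum on $[-1,1]^I$. Thus
$$\mathbb E\sum_j\sigma_j|D_j|^{2p}\le C_p\sum_{1\le|I|\le i_0+1}\mathbb E[\sigma_I]\;\Xi(I)^{2p}, \tag{18}$$
where
$$\Xi(I)=\max_{j\in I}\ \sup_{\lambda\in[-1,1]^I}\|D_j(X+x_\lambda)\|_{L^{2p}}.$$

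**Step 3: Bounding $\Xi(I)$.** In each slot $a\ge2$ of $v_j$, split the query block into its component along $e_j^a$ and its orthogonal component. The term using only parallel components is $\hat v_j$. Every term of $D_j$ therefore uses at least one orthogonal component.

At $X+x_\lambda$, each parallel coefficient has all fixed moments of order $\kappa$. Each orthogonal component has the form
$$\tilde X^a+\sum_{j'\in I\setminus\{j\}}O(\kappa)\,e_{j'}^a+O(r\kappa)\,e_j^a,$$
where $\tilde X^a$ is a projected standard Gaussian. Expand multilinearly.

A term with $b\ge1$ slots of type $\tilde X^a$ is controlled by Lemma 2(b), Hölder's inequality and Gaussian hypercontractivity. Its $L^{2p}$ norm is at most
$$C\tau n^{-\ell/2}\kappa^{\ell-1-b}n^{b/2}\le C\tau/\sqrt n\le Cr.$$
Every other term has norm at most
$$C(\kappa/\tau)^{\ell-1}\,|T(e^1_j,e^2_{j_2},\dots,e^\ell_{j_\ell})|/\sqrt{\log N},$$
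with all indices in $I$. Either these indices are not all equal, or the term carries an additional factor $r$.

It follows that $\Xi(I)\le C$ always. Moreover, $\Xi(I)\le C\eta$ unless $\Gamma$ is large and $I$ is heavy. By (16), the right side of (18) is $O(\eta^{2p})$. Hence $\mathbb E\sum_{j\text{ bad}}\sigma_j=O(\eta^p)$ for every fixed $p$, that is,
$$\mathbb E\sum_{j\text{ bad}}\sigma_j\ \text{ is negligible}. \tag{19}$$

**Step 4: From smooth weights to counts.** Put $\delta=20(\log d)/\kappa$ and $x_j=\delta\bar X_j/|\bar X_j|^2$. Adding $x_j$ to the query raises $\zeta_j$ by $\delta$ and changes the other scores by $O(r\delta)$. It therefore multiplies $W_u$ by at most $3$.

If $\zeta_j(x)\le u-\delta$, the shift multiplies $\varphi_j$ by at least $d^{20}/2$, so $\sigma_j(x)\le6d^{-20}\sigma_j(x+x_j)$. On (14), the Gaussian density at $x$ is at most $2d^5$ times the density at $x+x_j$. Changing variables and summing over $j$ gives
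$$\mathbb E\Bigl[\mathbf 1_{(14)}\sum_{j:\,\zeta_j\le u-\delta}\sigma_j\Bigr]\le12d^{-15}.$$
Except with probability $O(d^{-15})$, the inner sum is at most $1/2$. In that case
$$W_u\le2\bigl(1+\#\{j\in\Gamma:\zeta_j>u-\delta\}\bigr).$$
Apply this at $u+\delta+1/\kappa$, and use $W_u\le e^{\kappa\delta+1}W_{u+\delta+1/\kappa}$. We obtain
$$W_u\le Cd^{20}\bigl(1+\#\{j\in\Gamma:\zeta_j>u+1/\kappa\}\bigr). \tag{20}$$

Take a union bound over all groups and all $u\in\kappa^{-1}\mathbb Z\cap[-2d,2d]$. By (19), with probability tending to one, (14), (20) and $\sum_{j\text{ bad}}\sigma_j\le d^{-30}$ hold throughout. The grid then spans all scores.

A key with $\zeta_j\ge u$ has $\varphi_j\ge1/2$. Thus, for $u'\in[u,u+1/\kappa]$,
$$\#\{j\in\Gamma:\ j\text{ bad},\ \zeta_j\ge u'\}\le2d^{-30}W_u\le Cd^{-10}\bigl(1+\#\{j\in\Gamma:\zeta_j\ge u'\}\bigr).$$
This implies (13), since both sides of (13) vanish when the last count is zero. □

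### A.4 Proof of Theorem 2

We use the following theorem [16, 17]. Consider finitely many sequences of Gaussian polynomials, each of a fixed pure Hermite degree, whose covariance matrices converge. If all nontrivial self-contractions of each coefficient tensor tend to zero in norm, then the polynomials converge jointly in law to a centered Gaussian vector.

**Lemma 6.** *Let $P_d$ be vector-valued polynomials of bounded degree and bounded $L^2(\gamma)$ norm, and let $\varepsilon>0$. Along a further subsequence of any given subsequence, there are a fixed polynomial map $\Psi$ and polynomials $G=(G_1,\dots,G_M)$, of fixed pure Hermite degrees $\ell_i\ge1$, such that*
$$\limsup\|P_d-\Psi(G)\|_2\le\varepsilon,\qquad \operatorname{Cov}(G)\to I_M,$$
*and all nontrivial self-contractions of each $G_i$ tend to zero.*

*Proof.* Take limits along a nonprincipal ultrafilter on the subsequence. Bounded sequences of pure Hermite degree $b$, modulo null sequences, form a Hilbert space $\mathcal H_b$. By hypercontractivity, multiplication is continuous on sequences of bounded degree.

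Call $f\in\mathcal H_b$ *primitive* if it is orthogonal to every product $gh$ with $g\in\mathcal H_i$, $h\in\mathcal H_{b-i}$ and $0<i<b$. Let $F$ be the corresponding matrix flattening of the coefficient tensor of $f$. Choosing $g,h$ from the top singular vectors of $F$ shows that $\|F\|_{\rm op}\to0$ when $f$ is primitive. The self-contraction has norm $\|FF^\top\|_{\rm F}\le\|F\|_{\rm op}\|F\|_{\rm F}\to0$.

By orthogonal decomposition, every element of $\mathcal H_b$ is a primitive plus a limit of sums of degree-$b$ parts of such products. Each such part equals $gh$ minus a polynomial of lower degree. By induction, every sequence of degree at most $b$ is a limit of polynomials in primitives whose total degree in $x$ is at most $b$.

Approximate $P_d$ using finitely many primitives, and orthonormalize them within each degree. Then pass to a subsequence on which the finitely many required limits hold. □

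Fix $\varepsilon>0$ and any subsequence. The Hermite expansion of $q^*$ beyond degree $b$ has squared norm at most $E_0/b$. Apply Lemma 6 to a truncation, and project $\Psi$ onto the probability simplex. Along a further subsequence, this gives a fixed continuous map $\tilde Q$ into the simplex with
$$\limsup\mathbb E\|q^*(\cdot|X)-\tilde Q(\cdot|G(X))\|_1\le C\varepsilon.$$

Choose an integer $\theta>8/c$, and let $\rho\in(0,1)$ solve $\rho/(1-\rho^2)=2/\theta$. Let $\mathsf U_\rho f(x)$ be the mean of $f$ under $N(\rho x,(1-\rho^2)I_d)$. Let $\mathsf U$ be the analogous operator on $\mathbb R^M$ with correlation $\rho^{\ell_i}$ in coordinate $i$.

For any fixed $\rho'\in(0,1)$ and a $\rho'$-correlated Gaussian pair $(X,X')$, the cited theorem shows that $(G(X),G(X'))$ converges to a Gaussian pair with coordinate correlations $(\rho')^{\ell_i}$. Expand the square and use the cases $\rho'=\rho$ and $\rho'=\rho^2$. For every bounded continuous $\phi$, this gives
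$$\|\mathsf U_\rho[\phi\circ G]-(\mathsf U\phi)\circ G\|_2\to0. \tag{21}$$

We next choose the functions $\phi_y$. For a sufficiently fine and wide finite grid $\mathcal Z\subset\mathbb R^M$, and then large $\lambda$, normalize over $y$ the functions
$$g\mapsto\sum_{z\in\mathcal Z}\tilde Q(y|z)\,e^{\lambda(\langle z,g\rangle-|z|^2/2)}.$$
The result is within $\varepsilon$ of $\tilde Q$ in Gaussian $L^1$, because the weights concentrate on the nearest grid point.

Every exponential of a linear function is the image under $\mathsf U$ of a positive multiple of another such exponential. Each displayed function therefore has a nonnegative continuous preimage. Add a small constant to these preimages and truncate them at a high level. We obtain continuous $\phi_y$, bounded above and away from zero, such that $\mathsf U\phi_y/\sum_{y'}\mathsf U\phi_{y'}$ is within $2\varepsilon$ of $\tilde Q$ in Gaussian $L^1$.

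Run Algorithm 1 with $s=\sqrt L$ and
$$f_y=(\phi_y\circ G)\,\frac{dN(0,(1+\rho)I_d)}{d\gamma}.$$
Completing the square gives $M_y=M_0\cdot\mathsf U_\rho[\phi_y\circ G]$, where
$$M_0(x)=\int K(x,\cdot)\,dN(0,(1+\rho)I_d)\ge e^{-2d/\theta}$$
by Jensen's inequality. The law of $X'_y$ has bounded density relative to $N(\rho X,(1-\rho^2)I_d)$. So $|X|^2,|X'_y|^2\le2d$ with probability tending to one. Since $K(x,x')\le e^{|x|^2/\theta}$, on this event
$$K(X,X'_y)/M_y(X)\le Ce^{4d/\theta},\qquad f_y(X'_y)\le Ce^{2d/\theta}.$$
As $N/s\ge s\ge e^{cd/2}$ and $\theta>8/c$, condition (4) holds.

Lemma 1, (21) and (1) now give $\limsup\mathbb E\,\mathrm{OPT}\le C\varepsilon$ along the chosen subsequence. Both $\varepsilon$ and the original subsequence were arbitrary, so $\mathbb E\,\mathrm{OPT}\to0$. □
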